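# Restarted Simulated Tempering: Theory and Applications to Posterior Sampling with Dimension-Free Score Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling from noisy linear measurements when the prior is given by a learned diffusion model. For strongly log-concave priors, the existing polynomial-time guarantee requires an $L^4$ score error that is inverse polynomial in the dimension, the number of measurements and the signal-to-noise ratio. We show that $L^2$ accuracy suffices and that none of these factors is needed. Up to a universal constant, the total variation error of our polynomial-time sampler is the error bound for unconditional generation plus the normalized $L^2$ score error at one noise level. The proof rests on a general theorem about simulated tempering. A weak Poincaré inequality with any fixed slack below $1/4$ suffices at the intermediate levels, and only the slack of the last level enters the error. The constant $1/4$ is sharp. We also prove that unadjusted annealed Langevin dynamics has no dimension-free guarantee, under any schedule.

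## 1 Introduction

A diffusion model trained on a distribution $p$ is often reused as a prior. Given $Y=AX+\eta\xi$ with $X\sim p$, $A\in\mathbb R^{m\times d}$ and $\xi\sim N(0,I_m)$, the task is to sample from $p(\cdot\mid Y)$ without retraining. Unconditional generation tolerates learning errors well: its total variation (TV) error is bounded by the square root of the $L^2$ score-matching loss, with no factor of the dimension [1, 2]. Conditioning is harder, and is intractable for general priors under cryptographic assumptions [3]. For log-concave priors, Langevin dynamics solves the problem with exact scores. It can fail with scores that are accurate only on average, because it visits regions where the model was not trained [4, 5].

Xun, Gupta and Price [6] asked whether log-concave posterior sampling is possible with $L^p$-accurate scores, and proved that it is for $p=4$. For an $\alpha$-strongly log-concave prior with Lipschitz score, their annealed Langevin algorithm has expected TV error $\varepsilon$ if

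$$
\text{the }L^4\text{ score error is at most }\ \frac{\sqrt\alpha}{\mathrm{poly}(d,m,\mathrm{SNR},1/\varepsilon)},\qquad \mathrm{SNR}:=\frac{\|A\|}{\eta\sqrt\alpha}.\tag{1}
$$

This leaves two gaps between conditional and unconditional sampling. Score matching controls the second moment of the error, not the fourth. More seriously, (1) gives no guarantee for a model of fixed quality as the problem grows.

The second gap reflects a general feature of annealing. The sampler passes through many intermediate distributions, and their errors add up. This happens in path-space analyses [6, 7] and in analyses based on weak Poincaré inequalities [8, 9, 10]. A longer path therefore demands more accuracy at every level.

In this work we remove this accumulation and close both gaps. Our sampler, *Restarted Simulated Tempering* (RST), moves up and down the annealing path and discards excursions that do not end at the top. We show that if almost all of one level is reachable and the next level has no balanced bottleneck, then almost all of the next level is reachable. The missing fraction depends on that level alone. We obtain three results.

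- **Tempering without error accumulation.** RST runs in polynomial time and tolerates any fixed slack below $1/4$ at every level. Its error is essentially twice the slack of the last level (Theorem 1).

- **Posterior sampling with dimension-free $L^2$ accuracy.** For $\alpha$-strongly log-concave priors, RST has expected TV error $O(\varepsilon_{\rm gen}+\varepsilon_{\rm score}/\sqrt\alpha)$. Here $\varepsilon_{\rm gen}$ is the usual error bound for unconditional generation, $\varepsilon_{\rm score}$ is the $L^2$ error at one small noise level, and the constant is universal (Theorem 2, Corollary 2). The same improvement holds for the locally log-concave priors of [6] (Corollary 4).

- **A separation from annealed Langevin dynamics.** For a Gaussian prior and any $c<1/4$, there is a score estimate with $L^2$ error $d^{-c}$ on which unadjusted annealed Langevin dynamics fails under every schedule (Theorem 3).

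## 2 Problem Setup and Methods

We write $\mu(f)=\int f\,d\mu$, and $\mu\wedge\mu'$ for the minimum of two measures. The symbols $C,C_0,C_1$ denote sufficiently large universal constants. Running time counts oracle calls and real arithmetic operations.

### 2.1 Restarted Simulated Tempering

Let $\mu_0$ be a probability measure on a standard Borel space $\Omega$. Let $w_0\equiv1$, and let $w_1,\dots,w_K$ be positive $\mu_0$-integrable functions. The *ladder* is

$$
\mu_k=\frac{w_k\,\mu_0}{Z_k},\qquad Z_k=\mu_0(w_k).
$$

For $k\ge1$, let $M_k$ be a Markov kernel that is reversible with respect to $\mu_k$. We can sample $\mu_0$, evaluate $w_k$ and simulate $M_k$. The constants $Z_k$ are unknown, and the target is $\mu_K$.

**The chain of height $\ell$.** Given estimates $\hat Z_1,\dots,\hat Z_\ell$, put $\bar w_0=1$ and $\bar w_k=w_k/\hat Z_k$. The states are the pairs $(k,\omega)$ with $1\le k\le\ell$, together with a single state $o$ that represents level $0$. From $(k,\omega)$ the chain chooses uniformly among three moves:

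- update $\omega$ by $M_k$;
- propose the level $k'=k+1$;
- propose the level $k'=k-1$.

A proposal is rejected if $k'\notin\{0,\dots,\ell\}$. Otherwise it is accepted with probability $\min\{1,\bar w_{k'}(\omega)/\bar w_k(\omega)\}$. On entering level $0$ the chain forgets $\omega$. At $o$ it draws a fresh $\omega\sim\mu_0$ before each move, and the first move does nothing.

**Trials.** A *trial of height $\ell$* draws $t$ uniformly from $\{1,\dots,N\}$ and runs this chain from $o$ for $t$ steps. It *succeeds* if the chain avoids $o$ at times $1,\dots,t$ and is at level $\ell$ at time $t$. It then returns the current $\omega$.

**The algorithm.** RST has parameters $\kappa\ge1$ and $\zeta>0$. Set

$$
N=\big\lceil(156\,\kappa K/\zeta^2)^2\big\rceil,\qquad N'=\lceil C_0N\log(K/\zeta)\rceil .
$$

1. Let $\hat Z_1$ be the median of $w_1$ over $N'$ draws from $\mu_0$.
2. For $\ell=1,\dots,K-1$, run $N'$ trials of height $\ell$. Let $\hat p_\ell$ be the fraction that succeed, and let $\hat r_\ell$ be the median of $w_{\ell+1}/w_\ell$ over the returned points. Set $\hat Z_{\ell+1}=N\hat p_\ell\,\hat r_\ell\,\hat Z_\ell$.
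3. Run $N'$ trials of height $K$ and output the first returned point.

If some stage has no success, RST outputs a draw from $\mu_0$. On every input it makes $O(\kappa^4K^5\zeta^{-8}\log(K/\zeta))$ oracle calls.

**Relation to simulated tempering.** The chain is that of Marinari and Parisi [11], with the regeneration state of Geyer and Thompson [12]. Learning the weights level by level follows Ge, Lee and Risteski [13]. We use independent truncated excursions because our chain may contain traps and need not mix.

### 2.2 RST for Posterior Sampling

**Diffusion prior.** Assume $\mathbb E\|X\|^2\le\mathsf m_2^2$, and write $p_\tau=p*N(0,\tau I)$. Fix noise levels $0<\tau_0<\dots<\tau_J$ with gaps $h_j=\tau_j-\tau_{j-1}$. Let $X_j=X+W_{\tau_j}$ for an independent Brownian motion $W$, and let $P$ be the law of $(X_0,\dots,X_J)$.

Given measurable score estimates $\hat s_0,\dots,\hat s_J$, the diffusion sampler is the Markov chain

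$$
x_J\sim N(0,\tau_JI),\qquad x_{j-1}\sim N\big(x_j+h_j\hat s_j(x_j),\,h_jI\big).\tag{2}
$$

Its law $\hat P$ has an explicit density, a product of Gaussian factors. Define

$$
\varepsilon_j^2=\mathbb E\|\hat s_j(X_j)-\nabla\log p_{\tau_j}(X_j)\|^2,\qquad
\mathcal L=\sum_{j=1}^Jh_j\varepsilon_j^2,\qquad
\varepsilon_{\rm gen}=\mathrm{TV}(P,\hat P)+\mathrm{TV}(p,p_{\tau_0}).
$$

Thus $\mathcal L$ is the excess score-matching loss. The quantity $\varepsilon_{\rm gen}$ is the path-space and early-stopping error through which unconditional generation is usually analyzed. On a fine grid, $\mathrm{TV}(P,\hat P)\le\frac12\sqrt{\mathcal L}$ up to negligible terms (Lemma 5).

**Latent-variable formulation.** Our sampler needs only the following structure.

- A pair $\omega=(x,u)\in\mathbb R^d\times\mathbb R^{d'}$ has density $\Pi(x,u)=q(x)F(u\mid x)$, where $q$ is unknown.
- We can sample and evaluate the positive conditional density $F$ and a positive model density $\hat\Pi$.
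- We have an estimate $\hat s$ of $\nabla\log q$.
- We observe $\theta_1=Bx+\xi$, where $B$ is known and $\xi\sim N(0,I_m)$ is independent of everything else.

We allow $q,F,\hat\Pi,\hat s$ to depend on observed side information $\Xi$, in which case $\Pi$ is the law of $\omega$ given $\Xi$. Only Corollary 4 uses this.

**The ladder.** As in [6], we anneal by adding noise to the observation. Draw a standard Brownian bridge $\beta$ on $[0,1]$ in $\mathbb R^m$, and set $\theta_\lambda=\lambda\theta_1+\beta_\lambda$. Then $\theta_\lambda-\lambda Bx$ is a standard Brownian motion independent of $(\Xi,\omega)$. Put

$$
\mu_0=\hat\Pi,\qquad w_k(x)=\exp\Big(\langle\theta_{k/K},Bx\rangle-\frac k{2K}\|Bx\|^2\Big).\tag{3}
$$

Let $\mathcal F_k=\sigma(\Xi,\theta_{1/K},\dots,\theta_{k/K})$. By Bayes' rule, the true law of $\omega$ given $\mathcal F_k$ is $\Pi_k\propto w_k\Pi$. Its $x$-marginal is $\pi_k\propto w_kq$, and $\pi_K$ is the posterior we want.

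**The kernels.** Fix a time $\Lambda>0$ and a step size $h=\Lambda/n$. From $\omega=(z_0,u)$, run

$$
z_{i+1}\sim\hat g_k(\cdot\mid z_i):=N\big(z_i+h(\hat s+\nabla\log w_k)(z_i),\,2hI\big),\qquad 0\le i<n,
$$

and draw $u'\sim F(\cdot\mid z_n)$. If $\omega\sim\mu_k$, the trajectory $\Gamma=(u,z_0,\dots,z_n,u')$ has density

$$
\hat R(\Gamma)=Z_k^{-1}\,w_k(z_0)\,\hat\Pi(z_0,u)\prod_{i<n}\hat g_k(z_{i+1}\mid z_i)\;F(u'\mid z_n).\tag{4}
$$

Let $\Gamma^*=(u',z_n,\dots,z_0,u)$. The kernel $M_k$ moves to $\omega'=(z_n,u')$ with probability $\min\{1,\hat R(\Gamma^*)/\hat R(\Gamma)\}$, and otherwise stays at $\omega$. The ratio is computable because $Z_k$ cancels. Accepted trajectories have the symmetric density $\min\{\hat R(\Gamma),\hat R(\Gamma^*)\}$. Hence $M_k$ is exactly $\mu_k$-reversible, whatever the quality of $\hat s$.

**Example 1 (diffusion prior at level $j$).** Call $j<J$ *admissible* if $\tau_j\le\eta^2/(2\|A\|^2)$. Then

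$$\Sigma:=\eta^2I-(\tau_j-\tau_0)AA^\top\succeq\tfrac12\eta^2I .$$

Take $x=X_j$, $u=(X_{j+1},\dots,X_J)$, $q=p_{\tau_j}$, $\hat s=\hat s_j$ and $B=\Sigma^{-1/2}A$. Let $F$ be the forward noising density, and let $\hat\Pi$ be the corresponding marginal of $\hat P$.

Given $Y$, the *level-$j$ sampler* runs RST with $\theta_1=\Sigma^{-1/2}Y$. It continues (2) from the resulting $x_j$ and outputs $\hat X=x_0$. This treats part of the measurement noise as diffusion noise, a device also used in [14, 15].

## 3 Convergence Analysis of RST

We measure the quality of a kernel by a weak Poincaré inequality [16] restricted to indicator functions. The notion is closely related to $s$-conductance [17].

**Definition 1 (weak expansion).** Let $M$ be $\mu$-reversible, with flow $Q(S,S')=\int_SM(\omega,S')\,\mu(d\omega)$. We say that $M$ is *$(\kappa,\delta)$-expanding* if

$$
\mu(S)\,\mu(S^c)\le\kappa\,Q(S,S^c)+\delta\qquad\text{for all measurable }S.
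$$

We call $\delta$ the *slack*. Every kernel has slack $1/4$. A slack below $1/4$ rules out only bottlenecks that divide the mass almost evenly.

**Theorem 1.** *Let $b\in(0,1/16]$ and $\zeta\in(0,b^2/4]$. Suppose that for $k=1,\dots,K$ the kernel $M_k$ is $(\kappa,\delta_k)$-expanding, and*

$$
\delta_k\le\tfrac14-b^2,\qquad \mathrm{TV}(\mu_{k-1},\mu_k)\le b .
$$

*Then the output law $\rho$ of RST satisfies*

$$
\mathrm{TV}(\rho,\mu_K)\le2\delta_K+4\zeta .
$$

The proof is in Appendix C. For Gibbs measures the theorem takes the following form.

**Corollary 1.** *Let $\mu^{t}\propto e^{-t\Phi}\mu_0$ for $t\in[0,1]$, where $0\le\Phi\le D$ and $D\ge1$. Fix $\delta<1/4$. Suppose we can simulate a $(\kappa,\delta)$-expanding kernel for each $\mu^t$, and that the kernel for $\mu^1$ is $(\kappa,\delta_*)$-expanding. Then $\mu^1$ can be sampled to TV error $2\delta_*+\zeta$ with $\mathrm{poly}(\kappa,D,1/\zeta)$ oracle calls.*

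Indeed, $\mathrm{TV}(\mu^t,\mu^{t'})\le D|t-t'|$, so we can take $b=\min\{1/16,\sqrt{1/4-\delta}\}$ and $K=\lceil D/b\rceil$ equally spaced levels.

**Sharpness.** The constant $1/4$ cannot be reached by any algorithm. Let $\mu_0$ be uniform on $n$ points, and hide a uniformly random point $\omega^*$. Let $\mu_k$ be the mixture of $\mu_0$ and the point mass at $\omega^*$, with weight $(1-1/n)k/K$ on the latter. Normalize $w_k=1$ away from $\omega^*$, and let every $M_k$ be the identity. Then $\mathrm{TV}(\mu_{k-1},\mu_k)\le1/K$, $\delta_k\le1/4$ and $\delta_K\le1/n$. Yet sampling $\mu_K$ requires finding $\omega^*$, which takes $\Omega(n)$ calls.

**Comparison with one-way annealing.** Huang et al. [8] bound the error of simulated annealing by a sum over levels, so their slack must be inverse polynomial in $K$. The weak-action bound of He et al. [9] likewise integrates a residual along the path. This restriction matters in applications. For example, Hou, Liu and Yu [10] observe that the inequality of [18], whose coefficient grows like $e^{C/\delta}$, is too weak to support simulated annealing. Theorem 1 uses the intermediate inequalities only at a constant $\delta$, so their dependence on $\delta$ is irrelevant.

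## 4 Convergence Analysis of RST for Posterior Sampling

We return to Section 2.2. The only geometric assumption concerns the true posteriors $\pi_k$. No regularity is assumed of the learned model.

**Definition 2.** A density $\pi$ on $\mathbb R^d$ satisfies $\mathrm{WPI}(\Lambda,\gamma)$ if

$$\mathrm{Var}_\pi(f)\le\Lambda\,\pi(\|\nabla f\|^2)+\gamma\qquad\text{for all smooth }f:\mathbb R^d\to[0,1].$$

The case $\gamma=0$ is the Poincaré inequality.

**Assumption 1.** The density $q$ is positive and smooth, and $\mathbb E\|\nabla\log q(x)\|^2<\infty$. We know finite numbers $V\ge1$ and $H>0$ with

$$
\mathbb E\|Bx\|^2\le V,\qquad \mathbb E\|\nabla^2\log q(x)\|_F^2+\|B^\top B\|_F^2\le H^2 .
$$

These numbers affect only the running time. For $\zeta\in(0,2^{-10}]$, we run RST with $\kappa=2$, with $n=\lceil2\Lambda^2H^2/\zeta^2\rceil$, and with $K$ the least positive integer satisfying

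$$
K\ge C_1\,(V/\zeta)\big(m+\log(K/\zeta)\big).\tag{5}
$$

The number of calls to $\hat s$, $F$ and $\hat\Pi$ is polynomial in $m$, $V$, $\Lambda H$ and $1/\zeta$.

**Theorem 2.** *Let Assumption 1 hold. Suppose each $\pi_k$ satisfies $\mathrm{WPI}(\Lambda,\gamma_k)$, where $\gamma_k\ge0$ is $\mathcal F_k$-measurable. Put*

$$
\varepsilon_{\rm mod}=\mathbb E\,\mathrm{TV}(\Pi,\hat\Pi),\qquad
\varepsilon_{\rm score}^2=\mathbb E\|\hat s(x)-\nabla\log q(x)\|^2,\qquad
\bar\gamma=\mathbb E\gamma_K+\mathbb P\big(\max_k\gamma_k>\tfrac1{16}\big).
$$

*Then the first component $\hat x$ of the output of RST satisfies*

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid\Xi,\theta_1),\,\pi_K\big)\le C\big(\varepsilon_{\rm mod}+\sqrt\Lambda\,\varepsilon_{\rm score}+\bar\gamma+\zeta\big).
$$

The proof is in Appendix D. It shows that the slack at level $k$ is controlled by the learning errors averaged under $\Pi_k$. These averages are martingales in $k$. Doob's inequality therefore keeps all the slacks below $1/4$ at once, with no union bound, and Theorem 1 applies.

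The following specializations are proved in Appendix E.

**Corollary 2 (strongly log-concave priors).** *Let $p$ be $\alpha$-strongly log-concave and let $j$ be admissible. The level-$j$ sampler with $\Lambda=\alpha^{-1}+\tau_j$ satisfies*

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid Y),\,p(\cdot\mid Y)\big)\le C\Big(\varepsilon_{\rm gen}+\sqrt{\alpha^{-1}+\tau_j}\;\varepsilon_j+\zeta\Big).
$$

*Its running time is polynomial in $d$, $m$, $J$, $\|A\|\mathsf m_2/\eta$, $1/(\alpha\tau_j)$ and $1/\zeta$.*

If only the total loss $\mathcal L$ is known to be small, we choose the level at random.

**Corollary 3 (guarantee from the loss alone).** *Let $p$ be $\alpha$-strongly log-concave with $L$-Lipschitz score. For the uniform grid and the random level specified in Appendix E,*

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid Y),\,p(\cdot\mid Y)\big)\le C\big((1+\mathrm{SNR})\sqrt{\mathcal L}+\zeta\big).
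$$

*The running time is polynomial in $d$, $m$, $L/\alpha$, $\mathrm{SNR}$, $\alpha\mathsf m_2^2$ and $1/\zeta$.*

Finally, consider the local setting of [6]. Here we also observe $\tilde X=X+\sigma\xi'$, with an independent $\xi'\sim N(0,I_d)$. Use a grid with $J\ge2$, $\tau_0\le\min\{\sigma^2,\eta^2/(2\|A\|^2)\}$ and $\tau_J=\tau_0+\sigma^2$. The chain (2) is now started at $\tilde X$. Accordingly, in the definition of $\varepsilon_{\rm gen}$ we start $\hat P$ from $p_{\tau_J}$.

**Corollary 4 (locally log-concave priors).** *Suppose that with probability at least $1-\gamma$ over $X\sim p$, the function $\log p$ is $C^2$ with $\nabla^2\log p\preceq I/(4\sigma^2)$ on the ball of radius $3\sigma(\sqrt d+\sqrt{2\log(1/\gamma)})$ around $X$. Then RST produces $\hat X$ with*

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat X\mid\tilde X,Y),\,p(\cdot\mid\tilde X,Y)\big)\le C\big(\varepsilon_{\rm gen}+\sigma\varepsilon_0+\gamma+\zeta\big),
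$$

*in time polynomial in $d$, $m$, $J$, $\sigma^2/\tau_0$ and $1/\zeta$.*

**Comparison with annealed Langevin posterior sampling.** Both our sampler and that of [6] need an accurate unconditional generator. Beyond this, for $\tau_j\le1/\alpha$, Corollary 2 replaces (1) by the $L^2$ condition $\varepsilon_j\le\varepsilon\sqrt\alpha/C$. In the local setting, [6, Theorem 1.2] requires $L^4$ error $1/(\sigma\cdot\mathrm{poly}(d,m,\|A\|\sigma/\eta,1/\varepsilon))$. Corollary 4 requires $L^2$ error $\varepsilon/(C\sigma)$.

The linear dependence on the score error is optimal. Suppose $A$ annihilates a unit vector $v$, and supply the exact scores of $N(0,I)$. For each of the priors $N(\pm\varepsilon v,I)$ with $\varepsilon\le1$, we have $\varepsilon_j\le\varepsilon$ and $\mathcal L\le\varepsilon^2$. The algorithm's input has the same law under both priors, while the two posteriors are $\Omega(\varepsilon)$ apart.

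## 5 A Lower Bound for Annealed Langevin Dynamics

A sharper analysis of annealed Langevin dynamics could not give Theorem 2. Let $d=m+1$, $q=N(0,I_d)$ and $B=[I_m\ \ 0]$, so that $\alpha=\mathrm{SNR}=1$. For a deterministic nondecreasing schedule $\lambda:[0,T]\to[0,1]$, consider

$$
dz_t=\Big(\hat s(z_t)+B^\top\big(\theta_{\lambda(t)}-\lambda(t)Bz_t\big)\Big)dt+\sqrt2\,d\mathsf B_t,\qquad z_0\sim q.\tag{6}
$$

Here $z_0$, the Brownian motion $\mathsf B$ and the process $\theta$ are independent. The algorithm of [6] is the Euler discretization of (6) for a piecewise constant schedule.

**Theorem 3.** *Fix $c\in(0,1/4)$. For all large $d$ there is a Lipschitz $\hat s$ with $\varepsilon_{\rm score}\le d^{-c}$ such that*

$$
\inf_{T,\lambda}\ \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(z_T\mid\theta_1),\,\mathrm{Law}(x\mid\theta_1)\big)=1-o(1)\qquad(d\to\infty).
$$

The proof, in Appendix F, has two cases. A slow schedule has time to find a small trap. A fast schedule either misses the posterior or leaves the typical set of the prior. With the same $\hat s$ and an exact unconditional model, RST achieves error $O(d^{-c})$ in polynomial time.

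## Conclusion and Discussion

We showed that a diffusion model of a strongly log-concave prior can be conditioned on linear measurements in polynomial time, with error linear in its $L^2$ errors and a universal constant. The underlying principle is that a reversible ladder erases the defects of its intermediate levels whenever their slack stays below $1/4$.

The results have three limitations. First, the running time is a polynomial of high degree, which we have not optimized. Second, the guarantees hold on average over the measurement, as in [6]. Third, when only the integrated loss is controlled, Corollary 3 retains one factor of the signal-to-noise ratio. We do not know whether a polynomial-time algorithm can avoid it.

# Appendix

## A Other Related Work

**Backtracking.** Sinclair and Jerrum [19] showed that a reversible walk on a self-reducibility tree prevents constant-factor counting errors from compounding. Rohatgi et al. [20] extended this to learned value functions with average-case errors. Their analysis uses local stationarity [21], which draws conclusions from small Dirichlet energy without global mixing. Lemma 3 follows the same principle. In [19, 20] the imperfect objects are the weights on a tree. Here they are the kernels, which may leave a constant fraction of every level unreachable.

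**Metropolis corrections on trajectories.** Accepting a trajectory by comparing it with its reversal goes back at least to tempered transitions [22]. It has been applied to diffusion paths in [23, 24]. We use it to obtain a kernel that is reversible for the learned model and whose flow is close to that of the true Langevin diffusion.

**Accumulation over noise levels.** Giapitzakis et al. [25] study how score errors at different noise levels accumulate in unconditional sampling. In our bounds that effect is contained in $\varepsilon_{\rm gen}$. Our subject is the additional loss caused by conditioning.

## B Auxiliary Lemmas

We use three standard facts.

**(F1)** [26, Chapter 3] Let $\pi$ be a smooth positive probability density on $\mathbb R^d$. The diffusion $dz=\nabla\log\pi(z)\,dt+\sqrt2\,d\mathsf B$ does not explode and is $\pi$-reversible. Its semigroup $\mathsf P_t$ maps bounded functions to smooth ones. Its Dirichlet form is $\pi(\|\nabla f\|^2)$, with domain $W^{1,2}(\pi)$.

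**(F2)** [27] If $\mathsf B$ is a Brownian motion and $a$ is adapted, the law of $\mathsf B_t+\int_0^ta_s\,ds$ has relative entropy at most $\frac12\mathbb E\int\|a_s\|^2ds$ with respect to Wiener measure.

**(F3)** [26, 28] An $\alpha$-strongly log-concave law satisfies $\mathrm{WPI}(1/\alpha,0)$. The convolution of an $\alpha$- and an $\alpha'$-strongly log-concave law is $(1/\alpha+1/\alpha')^{-1}$-strongly log-concave.

**Lemma 1.** *Let $\pi$ be as in (F1) and satisfy $\mathrm{WPI}(\Lambda,\gamma)$. If $f:\mathbb R^d\to[0,1]$ is measurable and $s=\pi(f)$, then*

$$
s(1-s)\le2\,\pi\big(f\cdot\mathsf P_\Lambda(1-f)\big)+\gamma .
$$

*Proof.* For $t>0$,

$$\frac d{dt}\mathrm{Var}(\mathsf P_tf)=-2\pi(\|\nabla\mathsf P_tf\|^2)\le-\frac2\Lambda\big(\mathrm{Var}(\mathsf P_tf)-\gamma\big).$$

Since $\mathrm{Var}(f)\le s(1-s)$, it follows that $\mathrm{Var}(\mathsf P_{\Lambda/2}f)\le e^{-1}s(1-s)+(1-e^{-1})\gamma$. By reversibility,

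$$
\pi\big(f\cdot\mathsf P_\Lambda(1-f)\big)=s(1-s)-\mathrm{Var}(\mathsf P_{\Lambda/2}f)\ge(1-e^{-1})\big(s(1-s)-\gamma\big).
$$

The left side is nonnegative and $1-e^{-1}\ge1/2$, which gives the claim. ∎

**Lemma 2.** *Let $\pi$ be as in (F1), with $a=\nabla\log\pi$ and $\nabla a$ in $L^2(\pi)$. Let $R$ be the law of the stationary diffusion at times $0,h,\dots,nh=\Lambda$. Let $R'$ be the law of the Euler chain with step $h$ and drift $\hat a$, started from $\pi$. Then*

$$
\mathrm{KL}(R\,\|\,R')\le\frac\Lambda2\,\pi\big(\|\hat a-a\|^2+h\|\nabla a\|_F^2\big).
$$

*Proof.* By stationarity, the spectral theorem and the inequality $1-e^{-y}\le y$,

$$
\mathbb E\|a(z_t)-a(z_0)\|^2=2\sum_i\pi\big(a_i\,(I-\mathsf P_t)a_i\big)\le2t\,\pi(\|\nabla a\|_F^2).
$$

Apply the chain rule for relative entropy, and apply (F2) to each step conditionally on its starting point. This gives

$$
\mathrm{KL}(R\,\|\,R')\le\frac n4\int_0^h\mathbb E\|a(z_t)-\hat a(z_0)\|^2dt\le\frac n4\int_0^h\pi\big(4t\|\nabla a\|_F^2+2\|\hat a-a\|^2\big)\,dt .
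$$

Evaluating the integral proves the lemma. ∎

## C Analysis of RST

### C.1 Truncated excursions

Let $(y_t)$ be a Markov chain on $E$ whose kernel $\mathsf T$ is reversible with respect to a finite measure $\nu$. Suppose $\nu(\{o\})=1$. Write $Q(dy,dy')=\nu(dy)\mathsf T(y,dy')$ and $t_o=\min\{t\ge1:y_t=o\}$. Define

$$\psi(o)=1,\qquad \psi(y)=\mathbb P_y(t_o\le N)\quad(y\ne o).$$

**Lemma 3.**

*(i) On $E\setminus\{o\}$, we have $\sum_{t=1}^N\mathbb P_o(y_t\in dy,\ t_o>t)=\psi(y)\,\nu(dy)$.*

*(ii) For every $\zeta\in(0,1)$ there is a set $S$ with $o\notin S$, with $\psi\ge1-\zeta$ on $S^c$, and with*

$$Q(S,S^c)\le\frac{\nu(E)}{\zeta\sqrt N}.$$

*Proof.* Reversing paths of length $t$ gives

$$\mathbb P_o(y_t\in dy,\ t_o>t)=\nu(dy)\,\mathbb P_y(t_o=t)\qquad\text{on }E\setminus\{o\}.$$

Summing over $t\le N$ proves (i). Summing over all $t\ge1$ and integrating gives $\mathbb E_ot_o\le\nu(E)$.

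For every $y$ we have $\mathsf T\psi(y)=\mathbb P_y(t_o\le N+1)$. Thus $\psi-\mathsf T\psi\le0$ away from $o$, and by Markov's inequality

$$
\frac12\iint(\psi(y)-\psi(y'))^2\,dQ=\int\psi\,(\psi-\mathsf T\psi)\,d\nu\le\mathbb P_o(t_o>N+1)\le\frac{\nu(E)}N .
$$

Let $S_r=\{\psi<r\}$. The measure $Q$ is symmetric with total mass $\nu(E)$, so Cauchy–Schwarz gives

$$
\int_0^1Q(S_r,S_r^c)\,dr=\frac12\iint|\psi(y)-\psi(y')|\,dQ\le\frac{\nu(E)}{\sqrt N}.
$$

Hence $S=S_r$ satisfies (ii) for some $r\in[1-\zeta,1]$. ∎

### C.2 One stage

Put $a_0=1$ and $a_k=Z_k/\hat Z_k$. The chain of height $\ell$ is reversible with respect to the measure $\nu$ that gives mass $1$ to $o$ and equals $a_k\mu_k=\bar w_k\mu_0$ on level $k$. Its flow within level $k$ between disjoint sets is $\frac13a_kQ_k$, where $Q_k$ is the flow of $M_k$. Its flow between levels $k-1$ and $k$ is $\frac13(a_{k-1}\mu_{k-1}\wedge a_k\mu_k)$ in each direction.

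Write $\psi_\ell=\psi(\ell,\cdot)$. By Lemma 3(i), a trial of height $\ell$ succeeds with probability $p_\ell$ and then returns a draw from $\rho_\ell$, where

$$
p_\ell=\frac{a_\ell\,\mu_\ell(\psi_\ell)}N,\qquad\rho_\ell=\frac{\psi_\ell\,\mu_\ell}{\mu_\ell(\psi_\ell)}.\tag{7}
$$

**Proposition 1.** *Under the assumptions of Theorem 1, suppose $a_1,\dots,a_\ell\in[1/4,12]$. Then*

$$
\mu_\ell(\psi_\ell)\ge\max\{1/3,\ 1-2\delta_\ell-3\zeta\}.
$$

*Consequently $p_\ell\ge1/(12N)$, $\rho_\ell\le3\mu_\ell$ and $\mathrm{TV}(\rho_\ell,\mu_\ell)\le2\delta_\ell+3\zeta$.*

*Proof.* We have $\nu(E)\le13K$. By the choice of $N$, the set $S$ of Lemma 3(ii) satisfies $Q(S,S^c)\le\zeta/(12\kappa)$. Let $S_k\subset\Omega$ be its section at level $k$, with $S_0=\varnothing$, and let $s_k=\mu_k(S_k)$.

Since $a_k\ge1/4$, the bound on the flow out of $S$ implies

$$
\kappa\,Q_k(S_k,S_k^c)\le\zeta,\qquad(\mu_{k-1}\wedge\mu_k)(S_k\setminus S_{k-1})\le\zeta\qquad(1\le k\le\ell).
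$$

The first inequality and weak expansion give

$$
s_k(1-s_k)\le\delta_k+\zeta\le\tfrac14-\tfrac34b^2,\qquad\text{so}\qquad\big|s_k-\tfrac12\big|\ge\tfrac{\sqrt3}2\,b.\tag{8}
$$

The measure $\mu_k-\mu_{k-1}\wedge\mu_k$ has mass at most $b$. The second inequality therefore gives

$$
s_k\le s_{k-1}+\zeta+b<s_{k-1}+\sqrt3\,b.\tag{9}
$$

By (8), the sequence $(s_k)$ avoids an open interval of length $\sqrt3\,b$ centered at $1/2$. It starts at $s_0=0$, and by (9) it cannot jump over this interval. Hence $s_k<1/2$ for all $k\le\ell$.

Applying (8) at level $\ell$ now gives $s_\ell\le2s_\ell(1-s_\ell)\le2(\delta_\ell+\zeta)$. Both lower bounds follow from $\mu_\ell(\psi_\ell)\ge(1-\zeta)(1-s_\ell)$.

The bounds on $p_\ell$ and $\rho_\ell$ follow from (7). Finally, both $\rho_\ell$ and $\mu_\ell$ dominate $\psi_\ell\mu_\ell$, so $\mathrm{TV}(\rho_\ell,\mu_\ell)\le1-\mu_\ell(\psi_\ell)$. ∎

### C.3 Proof of Theorem 1

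We show by induction that all the $a_k$ lie in $[1/4,12]$ with high probability. Condition on $a_1,\dots,a_\ell$ in this interval, with $1\le\ell<K$. Let

$$r=\frac{d\mu_{\ell+1}}{d\mu_\ell}=\frac{Z_\ell}{Z_{\ell+1}}\cdot\frac{w_{\ell+1}}{w_\ell}.$$

Since $\mu_\ell((1-r)_+)=\mu_\ell((r-1)_+)\le b$, we have $\mu_\ell(r<1/2)\le2b$ and $\mu_\ell(r>2)\le b$. Under $\rho_\ell\le3\mu_\ell$, each of these events has probability at most $3/8$.

The expected number of successes is at least $N'/(12N)\ge(C_0/12)\log(K/\zeta)$. Given which trials succeed, the returned points are independent with law $\rho_\ell$. By the Chernoff and Hoeffding bounds, except with probability $\zeta/(K+1)$, both $\hat p_\ell/p_\ell$ and the sample median $\mathrm{med}(r)$ lie in $[1/2,2]$. In that case (7) gives

$$
\frac{\hat Z_{\ell+1}}{Z_{\ell+1}}=\frac{\hat p_\ell}{p_\ell}\cdot\mu_\ell(\psi_\ell)\cdot\mathrm{med}(r)\in\Big[\frac1{12},\,4\Big].
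$$

The previous error $a_\ell$ has cancelled, and $a_{\ell+1}\in[1/4,12]$. The median argument with draws from $\mu_0$ gives the base case $a_1\in[1/2,2]$, with the same failure probability.

The last stage has a success except with probability $\zeta/(K+1)$, and its first returned point has law $\rho_K$. The total failure probability is at most $\zeta$, so Proposition 1 gives the error bound $2\delta_K+4\zeta$. ∎

## D Analysis of RST for Posterior Sampling

Let $g=\hat\Pi/\Pi$, and define

$$
G_k=\Pi_k(|g-1|),\qquad
\Delta_k=\Lambda\,\pi_k\Big(\|\hat s-\nabla\log q\|^2+2h\|\nabla^2\log q\|_F^2+2h\|B^\top B\|_F^2\Big).
$$

Each is the conditional expectation of a fixed nonnegative random variable given $\mathcal F_k$, so both are martingales. By the choice of $n$,

$$
\mathbb EG_k=2\varepsilon_{\rm mod},\qquad\mathbb E\Delta_k\le\Lambda\varepsilon_{\rm score}^2+\zeta^2.\tag{10}
$$

Since $\mu_k=g\,\Pi_k/\Pi_k(g)$, we also have

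$$
\mathrm{TV}(\mu_k,\Pi_k)\le\tfrac12\big(|1-\Pi_k(g)|+\Pi_k(|g-1|)\big)\le G_k.\tag{11}
$$

### D.1 Slack of the kernels

**Proposition 2.** *Almost surely, $M_k$ is $(2,\delta_k)$-expanding with*

$$\delta_k=\gamma_k+5G_k+2\sqrt{\Delta_k}.$$

*Proof.* Condition on $\mathcal F_k$. Define an ideal trajectory law $R$ as follows. Draw $(z_0,u)\sim\Pi_k$, run the exact Langevin diffusion for $\pi_k$ and record it at multiples of $h$, and draw $u'\sim F(\cdot\mid z_n)$. By (F1), $R$ is invariant under $\Gamma\mapsto\Gamma^*$.

We first compare $R$ with the law $\hat R$ in (4). They differ in the initial distribution and in the transitions of $z$. The drift error is $\hat s-\nabla\log q$, and

$$\nabla^2\log\pi_k=\nabla^2\log q-\tfrac kKB^\top B .$$

The integrability conditions of Lemma 2 hold almost surely, by Assumption 1 and because $w_k$ is bounded. So (11), Lemma 2 and Pinsker's inequality give

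$$
\epsilon:=\mathrm{TV}(R,\hat R)\le G_k+\tfrac12\sqrt{\Delta_k}.
$$

Let $\hat R^*(\Gamma)=\hat R(\Gamma^*)$. By the symmetry of $R$, also $\mathrm{TV}(R,\hat R^*)=\epsilon$.

Fix $S\subset\Omega$ and let $\mathcal E=\{\omega\in S,\ \omega'\notin S\}$. From the pointwise inequality $\hat R\wedge\hat R^*\ge R-(R-\hat R)_+-(R-\hat R^*)_+$, we obtain

$$
Q_k(S,S^c)=(\hat R\wedge\hat R^*)(\mathcal E)\ge R(\mathcal E)-2\epsilon .
$$

Put $f(z)=\int\mathbf 1_S(z,u)F(u\mid z)\,du$ and $s=\Pi_k(S)=\pi_k(f)$. Then $R(\mathcal E)=\pi_k(f\cdot\mathsf P_\Lambda(1-f))$. The map $s\mapsto s(1-s)$ is $1$-Lipschitz on $[0,1]$, so (11) and Lemma 1 yield

$$
\mu_k(S)\mu_k(S^c)\le s(1-s)+G_k\le2Q_k(S,S^c)+4\epsilon+\gamma_k+G_k .
$$

Substituting the bound on $\epsilon$ completes the proof. ∎

### D.2 Overlap of consecutive levels

**Lemma 4.** *With probability at least $1-3\zeta$, we have $\mathrm{TV}(\Pi_{k-1},\Pi_k)\le1/32$ for all $k$.*

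*Proof.* Write $\vartheta_k=\theta_{k/K}-\theta_{(k-1)/K}$, so that $\vartheta_k-Bx/K\sim N(0,I_m/K)$. Consider the three bounds

$$
\|Bx\|^2\le\frac V\zeta,\qquad\max_k\pi_k(\|B\cdot\|^2)\le\frac V\zeta,\qquad\max_k\Big\|\vartheta_k-\frac{Bx}K\Big\|\le\frac{\sqrt m+\sqrt{2\log(K/\zeta)}}{\sqrt K}.
$$

Each fails with probability at most $\zeta$, by Markov's inequality, Doob's inequality and Gaussian concentration respectively. Suppose all three hold.

Let $f(z)=\log(w_k/w_{k-1})(z)=\langle\vartheta_k,Bz\rangle-\|Bz\|^2/(2K)$. The sum of the two relative entropies between $\Pi_{k-1}$ and $\Pi_k$ equals $\pi_k(f)-\pi_{k-1}(f)$. By Pinsker's inequality and (5),

$$
4\,\mathrm{TV}(\Pi_{k-1},\Pi_k)^2\le2\|\vartheta_k\|\sqrt{V/\zeta}+\frac V{2K\zeta}=O(C_1^{-1/2}).
$$

A large enough $C_1$ gives the claim. ∎

### D.3 Proof of Theorem 2

Let $\mathcal G\in\mathcal F_K$ be the event that the conclusion of Lemma 4 holds and, for all $k$,

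$$
\gamma_k\le\tfrac1{16},\qquad G_k\le\tfrac1{80},\qquad\Delta_k\le\tfrac1{1024}.
$$

By Doob's inequality, (10), and the bound $\min\{1,y\}\le\sqrt y$,

$$
\mathbb P(\mathcal G^c)\le3\zeta+\mathbb P\big(\max_k\gamma_k>\tfrac1{16}\big)+160\,\varepsilon_{\rm mod}+32\big(\sqrt\Lambda\,\varepsilon_{\rm score}+\zeta\big).
$$

On $\mathcal G$, Proposition 2 gives $\delta_k\le3/16$. Moreover, (11) gives

$$\mathrm{TV}(\mu_{k-1},\mu_k)\le\tfrac1{32}+\tfrac2{80}\le\tfrac1{16}.$$

Thus Theorem 1 applies conditionally on $\mathcal F_K$, with $b=1/16$. Together with (11), it shows that on $\mathcal G$,

$$
\mathrm{TV}\big(\mathrm{Law}(\hat x\mid\mathcal F_K),\pi_K\big)\le2\delta_K+4\zeta+G_K=2\gamma_K+11G_K+4\sqrt{\Delta_K}+4\zeta .
$$

Taking expectations and adding $\mathbb P(\mathcal G^c)$, we obtain

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid\mathcal F_K),\pi_K\big)\le182\,\varepsilon_{\rm mod}+36\sqrt\Lambda\,\varepsilon_{\rm score}+2\bar\gamma+43\zeta .
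$$

The target $\pi_K$ depends only on $(\Xi,\theta_1)$. By convexity of TV, averaging over the bridge $\beta$ cannot increase the error. ∎

## E Verification of Theorem 2 for Diffusion Priors

The next lemma is standard (compare [1, 2]). We include its short proof.

**Lemma 5.** *For every $\tau>0$,*

$$
I(\tau):=p_\tau(\|\nabla\log p_\tau\|^2)\le\frac d\tau,\qquad p_\tau(\|\nabla^2\log p_\tau\|_F^2)\le\frac{4d^2}{\tau^2}.
$$

*Moreover,*

$$
2\,\mathrm{KL}(P\,\|\,\hat P)\le\mathcal L+\frac{\mathsf m_2^2}{\tau_J}+\frac{d\,\max_jh_j}{\tau_0}.
$$

*Proof.* Let $\mathsf g=W_\tau/\sqrt\tau$ and condition on $X+W_\tau$. Tweedie's formulas read

$$\nabla\log p_\tau=-\frac{\mathbb E[\mathsf g\mid\cdot\,]}{\sqrt\tau},\qquad\nabla^2\log p_\tau=\frac{\mathrm{Cov}(\mathsf g\mid\cdot\,)-I}{\tau}.$$

The first two bounds follow from Jensen's inequality and $\mathbb E\|\mathsf g\|^4+d\le4d^2$.

For $\tau\le\tau_j$, the conditional expectation of $\nabla\log p_\tau(X+W_\tau)$ given $X_j$ is $\nabla\log p_{\tau_j}(X_j)$. Hence $I$ is nonincreasing, and

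$$
\mathbb E\|\nabla\log p_\tau(X+W_\tau)-\hat s_j(X_j)\|^2=I(\tau)-I(\tau_j)+\varepsilon_j^2 .
$$

The time reversal of $X+W_\tau$ is a Brownian motion with drift $\nabla\log p_\tau$. The chain rule and (F2) therefore give

$$
2\,\mathrm{KL}(P\|\hat P)\le2\,\mathrm{KL}\big(p_{\tau_J}\|N(0,\tau_JI)\big)+\sum_jh_j\big(I(\tau_{j-1})-I(\tau_j)+\varepsilon_j^2\big).
$$

The first term is at most $\mathsf m_2^2/\tau_J$ by convexity. In the sum, bound $h_j$ by $\max_jh_j$ in the terms involving $I$ and telescope. ∎

Below we use the following identity. If two joint laws have the same marginal for the observation, their TV distance equals the expected TV distance between their conditional laws.

**Proof of Corollary 2.** Consider the auxiliary observation $Y'=AX_j+\Sigma^{1/2}\xi$. Given $X_0$, it has law $N(AX_0,\eta^2I)$. So $(X_0,Y')$ is the signal–measurement pair for the prior $p_{\tau_0}$. Also, $X_0$ and $Y'$ are conditionally independent given $X_j$.

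On input $Y'$ we are exactly in the setting of Example 1. Since $\|B\|^2\le2\|A\|^2/\eta^2\le1/\tau_j$, Lemma 5 verifies Assumption 1 with

$$
V=d+2\|A\|^2\mathsf m_2^2/\eta^2,\qquad H^2=5d^2/\tau_j^2 .
$$

These values give the stated running time.

By (F3), $q$ is $1/\Lambda$-strongly log-concave. The same holds for every $\pi_k$, because $w_k$ is log-concave. Thus $\gamma_k=0$, $\varepsilon_{\rm mod}\le\mathrm{TV}(P,\hat P)$ and $\varepsilon_{\rm score}=\varepsilon_j$. Theorem 2 then bounds the TV distance between $(Y',\hat x)$ and $(Y',X_j)$.

It remains to account for the last steps. Let $\mathsf D$ and $\hat{\mathsf D}$ be the kernels from level $j$ to level $0$ under $P$ and $\hat P$. The triangle inequality gives

$$\mathbb E\,\mathrm{TV}\big(\mathsf D(X_j,\cdot),\hat{\mathsf D}(X_j,\cdot)\big)\le2\,\mathrm{TV}(P,\hat P).$$

By conditional independence, the distance between $(Y',\hat X)$ and $(Y',X_0)$ exceeds the bound of Theorem 2 by at most this amount.

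Finally, replace the prior $p_{\tau_0}$ by $p$. This changes each of the two joint laws by at most $\mathrm{TV}(p,p_{\tau_0})$. ∎

**Proof of Corollary 3.** Let $\tau_*=\min\{1/\alpha,\eta^2/(2\|A\|^2)\}$. Take

$$
\tau_0=\zeta^2\min\{\tau_*,1/(Ld)\},\qquad h_j=\zeta^2\tau_0/d,
$$

and let $J$ be minimal with $\tau_J\ge\mathsf m_2^2/\zeta^2+2/\alpha$. Draw $j$ uniformly from $\{j\ge1:\tau_j\le\tau_*\}$, and run the level-$j$ sampler.

Smoothness and $p(\nabla\log p)=0$ give $\mathrm{KL}(p\,\|\,p(\cdot-v))\le L\|v\|^2/2$. By convexity and Pinsker's inequality, $\mathrm{TV}(p,p_{\tau_0})\le\frac12\sqrt{Ld\tau_0}\le\zeta$. Together with Lemma 5, this gives $\varepsilon_{\rm gen}\le\sqrt{\mathcal L}+2\zeta$.

The gaps $h_j$ of the eligible levels sum to at least $\tau_*/2$. Hence the average of $\varepsilon_j^2$ over these levels is at most $2\mathcal L/\tau_*$. Since $\Lambda\le2/\alpha$, the average of $\sqrt\Lambda\,\varepsilon_j$ is at most

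$$2\sqrt{\mathcal L/(\alpha\tau_*)}=2\max\{1,\sqrt2\,\mathrm{SNR}\}\sqrt{\mathcal L}.$$

Averaging Corollary 2 over $j$ finishes the proof. ∎

**Proof of Corollary 4.** Let $Y'=AX_0+\eta\xi$. The triple $(X_0,X_J,Y')$ has the law of $(X,\tilde X,Y)$ under the prior $p_{\tau_0}$. As above, we may analyze this triple at an additional cost of $2\,\mathrm{TV}(p,p_{\tau_0})$.

In Theorem 2, take

$$\Xi=X_J,\quad x=X_0-\Xi,\quad u=(X_1,\dots,X_{J-1}),\quad B=A/\eta,\quad\theta_1=(Y'-A\Xi)/\eta,$$

and output $\hat X=\hat x+\Xi$. Here $F$ is a Brownian bridge density and $\hat\Pi$ comes from (2) started at $\Xi$. The remaining objects are

$$
q(x)\propto p_{\tau_0}(\Xi+x)\,e^{-\|x\|^2/(2\sigma^2)},\qquad\hat s(x)=\hat s_0(\Xi+x)-x/\sigma^2 .
$$

Thus $\varepsilon_{\rm mod}=\mathrm{TV}(P,\hat P)$ and $\varepsilon_{\rm score}=\varepsilon_0$. Assumption 1 holds with $V=d\sigma^2/\tau_0$ and $H=O(d/\tau_0)$.

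It remains to verify the weak Poincaré inequality. Let $\mathcal B$ be the ball around $\Xi$ of radius $\sqrt{\tau_J}(\sqrt d+\sqrt{2\log(1/\gamma)})$. Let $\mathcal A$ be the event that $X\in\mathcal B$ and the curvature bound holds throughout $\mathcal B$. Gaussian concentration and $2\sqrt{\tau_J}<3\sigma$ give $\mathbb P(\mathcal A^c)\le2\gamma$.

Given $\Xi$ and $\mathcal A$, the density of $X$ is proportional to

$$p(y)\,e^{-\|y-\Xi\|^2/(2\tau_J)}\,\mathbf 1_{\mathcal B}(y).$$

This is $1/(2\tau_J)$-strongly log-concave, because $\tau_J\le2\sigma^2$. With $t=\tau_0/\tau_J$, we have

$$
x=(1-t)(X-\Xi)+\sqrt{t(1-t)\tau_J}\;\mathsf g,
$$

where $\mathsf g$ is standard Gaussian and independent of $(X,\Xi)$. By (F3), the law of $x$ given $\Xi$ and $\mathcal A$ is $1/(4\sigma^2)$-strongly log-concave. Conditioning further on $\mathcal F_k$ multiplies it by $w_k$, which preserves this property. Call the resulting law $\pi_k'$.

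Let $\gamma_k=\mathbb P(\mathcal A^c\mid\mathcal F_k)$. Then $\pi_k\ge(1-\gamma_k)\pi_k'$. For smooth $f$ with values in $[0,1]$,

$$
\mathrm{Var}_{\pi_k}(f)\le\pi_k\big((f-\pi_k'(f))^2\big)\le(1-\gamma_k)\mathrm{Var}_{\pi_k'}(f)+\gamma_k\le4\sigma^2\,\pi_k(\|\nabla f\|^2)+\gamma_k .
$$

The resulting inequality is trivial when $\gamma_k=1$. So $\pi_k$ satisfies $\mathrm{WPI}(4\sigma^2,\gamma_k)$. Since $\gamma_k$ is a martingale with mean at most $2\gamma$, Doob's inequality gives $\bar\gamma\le34\gamma$. Theorem 2 now applies with $\Lambda=4\sigma^2$. ∎

## F Proof of Theorem 3

**Construction.** Fix $2c<a'<a<1/2$, and set $T_0=m^a$ and $r=\sqrt{2a'\log m}$. In this section write $z=(u,v)\in\mathbb R^m\times\mathbb R$. Let $\chi:\mathbb R^m\to[0,1]$ be Lipschitz, with

$$\chi(u)=1\ \text{ if }\ \frac{\|u\|^2}m\le1-\frac1{32T_0},\qquad\chi(u)=0\ \text{ if }\ \frac{\|u\|^2}m\ge1-\frac1{64T_0}.$$

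Define

$$
\hat s(z)=-z+(0,\varphi(z)),\qquad\varphi(u,v)=r\,(v-r)_++m\,\chi(u)\ge0 .
$$

Gaussian and chi-square tail bounds give

$$
\varepsilon_{\rm score}^2\le2r^2e^{-r^2/2}+2m^2e^{-\Omega(m/T_0^2)}=o(m^{-2c}).
$$

All the $o(1)$ terms below are uniform in $T$ and $\lambda$.

**The trap.** The last coordinate of (6) satisfies

$$
v_t=\bar v_t+\int_0^te^{-(t-s)}\varphi(z_s)\,ds,\tag{12}
$$

where $\bar v$ is a stationary Ornstein–Uhlenbeck process with variance $1$.

On $\{v\ge r+2\}$ the drift of $v$ is at least $r-2$. Compare $v$ with a Brownian motion having this drift. Once $v$ reaches $r+3$, the probability that it later falls to $r+2$ is at most $e^{-(r-2)}$.

Under the true posterior the last coordinate is $N(0,1)$, so it exceeds $r+2$ with probability $o(1)$. Thus the error is $1-o(1)$ whenever

$$
\mathbb P\big(\max_{t\le T}v_t\ge r+3\big)=1-o(1).\tag{13}
$$

**Slow schedules: $T\ge T_0$.** For a stationary standard Gaussian sequence whose correlation at lag $n$ is $o(1/\log n)$, the maximum of the first $n$ terms is $(1+o(1))\sqrt{2\log n}$ in probability [29]. Apply this to $\bar v$ at integer times up to $T_0$. Since $v_t\ge\bar v_t$ and $a>a'$, (13) holds.

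**Fast schedules: $T<T_0$.** The process $u_t$ is unaffected by $\varphi$. The $m$ coordinates of $(u,\theta)$ are independent, identically distributed, centered Gaussian processes. Let $(U,\Theta)$ denote one of them.

The posterior mean $\mathsf M_\lambda=\Theta_\lambda/(1+\lambda)$ is a martingale in $\lambda$, with variance $\phi=\lambda/(1+\lambda)$. Writing $\lambda=\lambda(t)$, we have

$$
dU_t=(1+\lambda)(\mathsf M_\lambda-U_t)\,dt+\sqrt2\,d\mathsf B_t .
$$

Set $D_t=1-\mathbb EU_t^2$ and $c_t=\mathbb E[U_t\mathsf M_1]$. The martingale property gives $c_t=\mathbb E[U_t\mathsf M_{\lambda(t)}]$. We have $c_0=D_0=0$. Using $(1+\lambda)(1-\phi)=1$, Itô's formula gives, for almost every $t$,

$$
\dot c=(1+\lambda)(\phi-c),\qquad\dot D=2\dot c-2(1+\lambda)D .
$$

Since $\phi$ is nondecreasing and nonnegative, $c\le\phi$. Hence $\dot c\ge0$ and $0\le D\le1$. Integrating the second equation and using $\Theta_1=2\mathsf M_1$, we find

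$$
\mathbb E[U_T^2+U_T\Theta_1]=1-D_T+2c_T=1+2\int_0^T(1+\lambda)D_t\,dt.\tag{14}
$$

*Case 1: $\int_0^TD_t\,dt\le1/8$.* Consider the statistic $(\|u\|^2+\langle u,\theta_1\rangle)/m$. By (14), its mean at $u=u_T$ is at most $3/2$. Under the true joint law its mean is $2$. Its variance is $O(1/m)$ under both laws. By Chebyshev's inequality, the two joint laws are at TV distance $1-o(1)$, as required.

*Case 2: $\int_0^TD_t\,dt>1/8$.* Since $D\le1$ and $T<T_0$, the set $\{t:D_t\ge1/(16T_0)\}$ has measure at least $1/16$. Cover $[0,T]$ by at most $2T_0$ intervals of length at most $1$. One of them, with right endpoint $t^*\le T$, meets this set in a set $\mathcal I$ of measure at least $1/(32T_0)$.

For $t\in\mathcal I$, the variable $\|u_t\|^2$ has mean at most $m(1-1/(16T_0))$ and variance at most $2m$. So $\chi(u_t)=1$ except with probability $O(T_0^2/m)=o(1)$. By Markov's inequality, $\int_{\mathcal I}\chi(u_t)\,dt\ge1/(64T_0)$ with probability $1-o(1)$. On this event, (12) gives

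$$
v_{t^*}\ge\bar v_{t^*}+\frac m{64\,e\,T_0}.
$$

The right side exceeds $r+3$ with probability $1-o(1)$. Hence (13) holds, which completes the proof. ∎
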